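# Peer-to-Peer Graph Diffusion in Optimal Time for Every Distribution of Communication Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the devices of a peer-to-peer network can compute the graph diffusion of a decoupled graph neural network when each link is available at random, at its own rate. The p2pGNN scheme is known to converge linearly in the mean, at a speed tied to the slowest link. We determine the optimal worst-case convergence time for every distribution of link rates, up to universal constant factors in time and error. It is an explicit sum, with one term per bit of accuracy, that does not depend on the network's size. We attain it in mean square with one score vector per message. We also show that no protocol does better, even with unlimited messages and full knowledge of the network. A version of our protocol that knows neither the rates nor the spectral gap reaches error $\varepsilon$ within a factor $O((\log\log(1/\varepsilon))^2)$ of this time. Both versions converge almost surely with linear rate.

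## 1. Introduction

Devices in decentralized social networks can improve their predictions by combining them with those of their neighbors. Decoupled Graph Neural Networks (GNNs) do so by passing the outputs of a base classifier through a graph diffusion, such as personalized PageRank [2, 3]. The difficulty is that users decide when neighbors are in contact, and some pairs are in contact much less often than others.

Krasanakis, Papadopoulos and Kompatsiaris [1] introduced p2pGNN for this setting. Each device stores the last scores heard from its neighbors and uses them in a local PageRank update. Their Theorem 1 states that, under independent random contacts and linearly convergent inputs, scores converge in distribution to the centralized ones with linear rate. The proof controls expected scores and replaces every communication rate by the smallest one, $p_{\min}$.

Such a guarantee says little about large networks. For example, the simulations of [1] draw rates uniformly from $[0,0.1]$, so $p_{\min}$ is inversely proportional to the number of links. Accelerated methods improve the dependence on the spectral gap, but a single slow link can make their bounds arbitrarily large too. We ask how much time a given distribution of rates really costs.

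We make two contributions. First, we define a time $T_K$ from the distribution of rates and the spectral gap. We give a protocol whose root mean square error is $O(2^{-K})$ after $O(T_K)$ steps on every graph (Theorem 1). It keeps the message size of p2pGNN, accepts changing inputs, and allows simultaneous contacts to be dependent. It uses a common count of time steps and a known bound on the inputs.

Second, we show that $T_K$ cannot be improved for any distribution of rates (Theorem 2). The hard networks need $\Omega(T_K)$ steps to bring even one bit from the training devices to enough of the others.

## 2. Background

### 2.1 Asynchronous Graph Diffusion

Fixed-point iterations with outdated values are classical [4, 5]. Feyzmahdavian and Johansson [6] give rates in terms of bounds on the delays. Vanhaesebrouck et al. [7] study a propagation scheme close to p2pGNN, and Bastianello et al. [8] prove almost sure and locally linear convergence of ADMM over lossy links.

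It helps to know the speed of p2pGNN in a simple case. Let the diffusion parameter be $a<1$, let all rates equal $p$ and all inputs equal one, and let there be no training devices. Start the stored scores at zero. Their expected error is multiplied by $1-p+ap$ at each step, so devices have expected error $a(1-(1-a)p)^t$. Hence $K$ bits of accuracy take order $K/((1-a)p)$ steps when $a\ge1/2$. In particular, the contraction factor $ap_{\min}$ obtained in the proof in [1] does not hold in general.

### 2.2 Decentralized Optimization and Coordinate Descent

Even et al. accelerate randomized gossip with a common clock [9] and analyze heterogeneous delays through weighted Laplacians [10]. Heterogeneous links are also studied for information dissemination [11] and stochastic optimization [12]. In those problems the network only carries information, whereas in ours each link also affects the answer.

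The closest quantitative results concern accelerated coordinate descent with known sampling probabilities. Let $\lambda$ be the spectral gap, and let $\tau_1$ and $\tau_2$ be the mean and the root mean square of the inverse rates. Applied to the formulation of Subsection 3.3, the method of Hanzely and Richtárik [13] needs order $1/(\sqrt\lambda\,p_{\min})$ steps per bit. That of Qu and Richtárik [14, Theorem 3.2] reaches error $\varepsilon$ in $O(\tau_2/(\sqrt\lambda\,\varepsilon))$ steps. Unaccelerated coordinate descent gives $O(\tau_1/(\lambda\varepsilon^2))$. Theorem 1 implies all three bounds and can be smaller than their minimum by an unbounded factor.

Our basic iteration and its potential function come from [14, 15]. We add clipping, which caps the cost of a link however slow or badly estimated it is. Restarts with several periods are used in [16, 17] to handle unknown conditioning. Here, increasing periods serve to include progressively slower links. Lower bounds based on the travel time of information appear in [10, 18]. Ours must also realize a prescribed distribution of rates and a prescribed gap.

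## 3. A Time-Optimal Peer-to-Peer Diffusion

### 3.1 Problem Formulation

Let $(V,E)$ be a finite simple undirected graph with adjacency matrix $A$, degrees $D_u\ge1$, diagonal degree matrix $D$, and a possibly empty set $V_{train}$ of training devices. Classes are diffused separately, so we consider one of them. For $a\in[0,1]$ and inputs $b\in[-1,1]^V$, the target $x^*$ solves

$$
x^*_u=\begin{cases}b_u,&u\in V_{train},\\[2pt] (1-a)b_u+\dfrac a{D_u}\displaystyle\sum_{v\sim u}x^*_v,&\text{otherwise.}\end{cases}\tag{1}
$$

The local substitution $\pi=D^{1-d}x$ turns $D^{-1}A$ into the matrix $D^{-d}AD^{d-1}$ of [1]. After rescaling the inputs, (1) therefore covers both diffusions used there: personalized PageRank ($a<1$) and propagation of training errors ($a=1$). We hold training values fixed, as the text of [1] prescribes.

We say that the problem has *gap* $\lambda\in(0,1]$ if every $x$ that vanishes on $V_{train}$ satisfies

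$$
x^\top(D-aA)x=(1-a)\sum_uD_ux_u^2+a\sum_{uv\in E}(x_u-x_v)^2\ \ge\ \lambda\sum_uD_ux_u^2.\tag{2}
$$

For $a<1$ we can take $\lambda=1-a$. For $a=1$ a gap exists when every component contains a training device.

Under (2), the solution of (1) is unique. It is the expected input at the end of a random walk that stops at training devices and otherwise stops with probability $1-a$ before each move. Hence $b\mapsto x^*$ is linear and $\|x^*\|_\infty\le\|b\|_\infty$.

### 3.2 Communication Protocol

Time advances in steps $t=1,2,\dots$. Given all earlier contacts and inputs, link $e$ is active at step $t$ with probability $p_e\in(0,1]$. Links may be dependent within a step. The endpoints of an active link exchange messages computed from what they knew before that step, as in the Send-Receive-Acknowledge exchange of [1].

After step $t$, device $u$ sees a provisional input $b_u(t)\in[-1,1]$ and holds an output $\hat x_u(t)$. We measure the input and output errors by

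$$
\xi(t)^2=\sup_{s\ge t}\mathbb E\|b(s)-b\|_\infty^2,\qquad
\operatorname{err}(t)^2=\mathbb E\sum_u\frac{D_u}{2|E|}\big(\hat x_u(t)-x^*_u\big)^2 .
$$

For fixed inputs, $\xi=0$. For the symmetric normalization $d=1/2$, $\operatorname{err}$ is the normalized Euclidean error of $\pi$.

The rates enter our results through the nonincreasing function

$$
G(m)=\frac1{|E|}\sum_{e:\ \sqrt\lambda\,p_em\le1}\frac1{\lambda(1+p_em)^2}.\tag{3}
$$

It charges only links that expect at most $1/\sqrt\lambda$ contacts in $m$ steps. For integers $k,K\ge1$, define

$$
m_k=\min\{m\in\{1,2,4,\dots\}:G(m)<4^{-k}\},\qquad T_K=m_1+\dots+m_K.\tag{4}
$$

These numbers depend only on $\lambda$ and the empirical distribution of the rates. Since $G(1)\ge1/4$, we have

$$
2\le m_1\le m_2\le\cdots,\qquad G(m_k/2)\ge4^{-k}.\tag{5}
$$

### 3.3 Diffusion on Links

We move the unknowns to the links, so that each contact updates one coordinate. For $y\in\mathbb R^E$, put $x_u(y)=b_u$ at training devices and

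$$
x_u(y)=\frac1{1+a}\Big((1-a)b_u+\frac{2a}{D_u}\sum_{e\ni u}y_e\Big)
$$

elsewhere. For $e=uv$, define

$$
g_e(y)=y_e-\tfrac12\big(x_u(y)+x_v(y)\big),\qquad y^*_e=\tfrac12(x^*_u+x^*_v).
$$

**Lemma 1.** *We have $\sum_uD_u(x_u(y)-x_u^*)^2\le2\|y-y^*\|^2$. Moreover, $g(y)=H(y-y^*)$ for a symmetric matrix $H$ with $\frac\lambda2I\preceq H\preceq I$.*

*Proof.* Substituting (1) gives $x(y^*)=x^*$, and therefore $g(y^*)=0$. Since $2a/(1+a)\le1$, Jensen's inequality gives $D_u(x_u(y)-x^*_u)^2\le\sum_{e\ni u}(y_e-y^*_e)^2$. Summing over $u$ proves the first claim.

Restrict $D$ and $A$ to the non-training devices. Let $Q$ be the $0/1$ incidence matrix between these devices and all links. Then

$$
H=I-\tfrac a{1+a}Q^\top D^{-1}Q,\qquad QQ^\top=D+A.
$$

By (2), $a(D+A)\preceq(1+a-\lambda)D$. The matrices $Q^\top D^{-1}Q$ and $D^{-1/2}QQ^\top D^{-1/2}$ have the same nonzero eigenvalues. Thus the eigenvalues of $H$ lie in $[\lambda/(1+a),1]$. ∎

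Both endpoints of a link $e$ keep identical copies of two values $y_e,z_e$ and of a rate estimate $q_e\ge0$. A *phase of length $M$* starts by setting $z=y$. At its steps $i=0,\dots,M-1$, devices compute

$$
\theta_i=\frac2{i+2},\qquad w=(1-\theta_i)y+\theta_iz.
$$

Each device $u$ sends $x_u(w)$ over its active links, and the link values become

$$
(y_e^+,z_e^+)=\begin{cases}\Big(w_e-g_e(w),\ \operatorname{clip}\big(z_e-\frac{q_e}{\theta_i}g_e(w)\big)\Big),&e\text{ active},\\[2pt](w_e,\ z_e),&\text{otherwise.}\end{cases}\tag{6}
$$

Here $\operatorname{clip}$ is the projection onto $[-1,1]$.

**Lemma 2.** *Condition on the past at the start of a phase of length $M$. Suppose that $y^0\in[-1,1]^E$ is the starting point and that inputs stay fixed during the phase. Let $S$ be any set of links with $0<q_e\le p_e$. Then the final point satisfies*

$$
\mathbb E\|y^M-y^*\|^2\le\frac8{\lambda M^2}\sum_{e\in S}\frac{(y^0_e-y^*_e)^2}{p_eq_e}+\frac{20}\lambda|E\setminus S|.
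$$

*Proof.* Each $x_u(w)$ is a convex combination of $b_u$ and entries of $w$. On an active link, $y^+_e$ is the average of $x_u(w)$ and $x_v(w)$. So $y,z,w$ stay in $[-1,1]^E$. Writing $g=g(w)$, every link therefore satisfies

$$
|g_e(z_e-y_e^*)|\le4.\tag{7}
$$

Define

$$
F(y)=\tfrac12(y-y^*)^\top H(y-y^*),\qquad \Phi(z)=\sum_{e\in S}\frac{(z_e-y_e^*)^2}{2p_eq_e}.
$$

Consider one step, with $\theta=\theta_i$ and expectations conditional on the past. Because $H\preceq I$, we have $F(y^+)\le F(w)-\frac12\sum_{e\text{ active}}g_e^2$ for every set of active links. Thus

$$
\mathbb EF(y^+)\le F(w)-\tfrac12\sum_ep_eg_e^2.
$$

Convexity and $F(y^*)=0$ give

$$
F(w)\le(1-\theta)F(y)+\theta\langle g,z-y^*\rangle .
$$

Clipping cannot increase the distance to $y_e^*\in[-1,1]$. Expanding the square in (6) therefore gives

$$
\theta^2\,\mathbb E\Phi(z^+)\le\theta^2\Phi(z)-\theta\sum_{e\in S}g_e(z_e-y_e^*)+\tfrac12\sum_{e\in S}q_eg_e^2 .
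$$

Add these three inequalities. Using $q_e\le p_e$ on $S$ and (7) outside $S$, we obtain

$$
\mathbb E\big[F(y^+)+\theta^2\Phi(z^+)\big]\le(1-\theta)F(y)+\theta^2\Phi(z)+4\theta|E\setminus S|.
$$

Now divide by $\theta_i^2$ and sum over $i$. Since $\theta_0=1$ and $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$, the sum telescopes to

$$
\tfrac14(M+1)^2\,\mathbb EF(y^M)\le\Phi(y^0)+M(M+3)|E\setminus S|.
$$

The claim follows from $4M(M+3)\le5(M+1)^2$ and $\|y-y^*\|^2\le4F(y)/\lambda$. ∎

The set $S$ appears only in the analysis. Devices never have to decide which links are too slow.

### 3.4 Peer-to-Peer Convergence

Algorithm 1 runs phases in order of nondecreasing length.

> **Algorithm 1.** Outputs start at zero. In epochs $r=0,1,2,\dots$, each device $u$ does the following.
>
> 1. For $2^r$ steps, count the contacts $c_e$ on each incident link. Set $q_e=c_e/2^{r+1}$.
> 2. Freeze the current input for the rest of the epoch, and set $y_e=0$ on incident links.
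> 3. Run the phases in the timetable of epoch $r$, each starting from the result of the previous one.
> 4. Replace the output $\hat x_u$ by $x_u(y)$.

We consider two timetables.

- The *tuned* timetable has lengths $16m_1,16m_2,\dots$, and includes $16m_k$ whenever $32T_k\le2^r$. It uses $\lambda$ and the distribution of rates, but not their placement.
- The *universal* timetable has $\lfloor2^{r-j}/(1+\min\{j,r-j\})^2\rfloor$ phases of length $2^j$, for $j=0,\dots,r$ in this order. It uses no information about the network.

**Theorem 1.** *Suppose that the problem has gap $\lambda$. For every $K\ge1$, Algorithm 1 satisfies*

$$
\operatorname{err}(t)\le18\cdot2^{-K}+\xi(t/20)
$$

*for all $t\ge640\,T_K$ with the tuned timetable. With the universal timetable, it does so for all $t\ge320\,\Lambda_KT_K$, where*

$$
\Lambda_K=\big(\min\{18+2\log_2K,\ 5+\log_2m_K\}\big)^2 .
$$

*Proof.* Either timetable takes at most $4\cdot2^r$ steps, because $2\sum_{i\ge1}i^{-2}<4$. Epoch $r$ therefore ends before time $10\cdot2^r$. Let $r$ be the last epoch completed by time $t$. Then $2^r>t/20$, so $2^r\ge32T_K$ in both cases.

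*The timetable contains the lengths $16m_1,\dots,16m_K$ as a subsequence.* This is immediate for the tuned timetable. For the universal one we have $2^r\ge16\Lambda_KT_K$. Suppose that length $2^j$ is required $\nu$ times, with $1\le\nu\le K$, and put $i=r-j$. From $\nu2^j\le16T_K$ we get $2^i\ge\Lambda_K\nu$. This provides enough phases if $(1+\min\{i,j\})^2\le\Lambda_K$.

Otherwise, since $1+j\le5+\log_2m_K$, we must have $i>17+2\log_2K$. Then $2^i/(1+i)^2\ge2^{i/2}\ge K\ge\nu$, and again there are enough phases.

*Bad rate estimates are rare.* The count $c_e$ is binomial with parameters $2^r$ and $p_e$. By the Chernoff bounds,

$$
\mathbb P\big(q_e\notin[p_e/4,p_e]\big)\le2\exp(-p_e2^r/8).\tag{8}
$$

Put $W(s)=\frac1{\lambda|E|}\sum_e\exp(-p_es/8)$. If $\sqrt\lambda\,p_em>1$, then

$$
\lambda^{-1}\exp(-4p_em)\le\lambda^{-1}\exp(-4/\sqrt\lambda)\le1/8.
$$

For the other links we use $\exp(-4p_em)\le(1+p_em)^{-2}$. Together these give

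$$
W(s+32m)\le\lambda W(s)/8+G(m).
$$

Since $\lambda W(0)=1$ and $G(m_k)<4^{-k}$, induction yields $W(32T_k)\le2\cdot4^{-k}$ for $k\ge1$. In particular,

$$
W(2^r)\le2\cdot4^{-K}.\tag{9}
$$

*Each required phase gains one bit.* Let $y^*$ correspond to the frozen input, and put $Z=\mathbb E\|y-y^*\|^2/|E|$, which is always at most $4$. Consider any phase of length $M\ge16m_k$, where $k\le K$. Apply Lemma 2 with

$$
S=\{e:\ p_em_k\ge1,\ \ p_e/4\le q_e\le p_e\}.
$$

For $e\in S$, the coefficient of $(y_e^0-y_e^*)^2$ is at most $1/(8\lambda p_e^2m_k^2)$. There are four kinds of links.

- If $e\in S$ and $\sqrt\lambda\,p_em_k>1$, the coefficient is at most $1/8$.
- Any other $e\in S$ is counted in $G(m_k)$ and contributes at most $1/(2\lambda p_e^2m_k^2)\le2/(\lambda(1+p_em_k)^2)$.
- A link with $p_em_k<1$ is counted in $G(m_k)$ and contributes $20/\lambda\le80/(\lambda(1+p_em_k)^2)$.
- The remaining links have bad estimates. By (8), their expected total contribution is at most $40|E|\,W(2^r)$.

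With (9), the value after the phase satisfies

$$
Z^+\le Z/8+80\,G(m_k)+40\,W(2^r)\le Z/8+160\cdot4^{-k}.
$$

So $Z\le320\cdot4^{-(k-1)}$ implies $Z^+\le320\cdot4^{-k}$. Later phases are at least as long, and hence preserve this bound. By induction along the subsequence, the epoch ends with $Z\le320\cdot4^{-K}$.

By Lemma 1, the error relative to the target of the frozen input is at most $\sqrt{320}\cdot2^{-K}\le18\cdot2^{-K}$. The input was frozen at a time at least $2^r>t/20$. Since $b\mapsto x^*$ does not expand maximum-norm distances, changing to the true target adds at most $\xi(t/20)$. ∎

**Corollary 1.** *We have*

$$
T_K\le\min\Big\{\frac{2K}{\sqrt\lambda\,p_{\min}},\ \frac{2^{K+2}\tau_2}{\sqrt\lambda},\ \frac{4^K\tau_1}\lambda\Big\}.\tag{10}
$$

*If $\xi(t)$ decays geometrically, then with either timetable every output converges to $x_u^*$ with linear rate, both in mean square and almost surely.*

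*Proof.* Formula (3) shows that $G(m)=0$ for $m>1/(\sqrt\lambda\,p_{\min})$. It also gives $G(m)\le\tau_2^2/(\lambda m^2)$ and $G(m)\le\tau_1/(4\lambda m)$. Combining each of these with (5) and summing over $k$ proves (10).

In particular, $m_K$ and $\Lambda_K$ are bounded in $K$. We can therefore take $K$ proportional to $t$ in Theorem 1, so $\operatorname{err}(t)\le C\rho^t$ for some $C$ and $\rho<1$. For $\rho'\in(\rho,1)$, Markov's inequality makes $\mathbb P(|\hat x_u(t)-x_u^*|>(\rho')^t)$ summable. The Borel–Cantelli lemma completes the proof. ∎

### 3.5 A Matching Lower Bound

We now allow any protocol. Messages and computation are unlimited. Devices may share randomness and may know the graph, the rates and the entire contact schedule. Only the inputs of other devices must be learned through messages.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Fix a finite list of rates, $0<\lambda\le1/100$, $a\in(0,1]$, and integers $1\le J\le K$. There is a connected network with gap $\lambda$ and independent links, whose rates have the same empirical distribution as the list, on which every protocol satisfies the following. At each time*

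$$
t\le c\,(m_{K-J+1}+\dots+m_K),
$$

*one of two fixed inputs gives $\operatorname{err}(t)\ge2^{-K-8}a^{3J/\lambda}$.*

*Proof.* Repeat the list until the number $|E|$ of available links is sufficiently large. This does not change $G$. Call $k\in\{K-J+1,\dots,K\}$ a *level*. Put $n_k=m_k/2$, let $\Sigma$ be the sum of $n_k$ over all levels, and set

$$
\bar B=\Big\lceil\frac1{10\sqrt\lambda}\Big\rceil\le\frac1{5\sqrt\lambda}.
$$

Call level $k$ *leading* if $n_{k+i}\le2^{i/2}n_k$ for all $0\le i\le K-k$. For any level $k$, a maximizer $k'$ of $n_{k'}2^{-k'/2}$ over $k\le k'\le K$ is leading and satisfies $n_k\le2^{-(k'-k)/2}n_{k'}$. Since $\sum_{i\ge0}2^{-i/2}<4$, it follows that

$$
\sum_{k\text{ leading}}n_k\ge\Sigma/4.\tag{11}
$$

*The graph.* A *bundle of size $B$* joins two nodes by $B$ internally disjoint paths of $B$ links each. Take a complete 4-ary tree of depth $J$ and call its nodes *hubs*. Replace every edge between depths $j-1$ and $j$ by a bundle of size at most $\bar B$, and assign it level $K-j+1$. The hubs at depth $J$ are training devices. Attach $\bar B^2$ pendant nodes to the root.

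We use $R=\lfloor\lambda|E|4^{-K}/16\rfloor$ such trees. One further training device is joined to one training hub of each tree. A tree and its joining link use at most $2\cdot4^J\bar B^2$ links, so all trees together use fewer than $|E|$. The leftover links attach pendant nodes to the further training device.

*The rates.* Each bundle at a leading level $k$ will consist of links of a single rate $p$ with $\sqrt\lambda\,pn_k\le1$, and will have size

$$
B_k(p)=\lceil pn_k/10\rceil\le\min\{\bar B,\ 1+pn_k\}.
$$

We build the leading levels in decreasing order of $k$, and must check that enough links remain. When building level $k$, give weight $B_k(p_e)^{-2}$ to each link with $\sqrt\lambda\,p_en_k\le1$. A bundle of this level then has weight one. By (5), the total weight is at least $\omega=\lambda|E|4^{-k}$.

Level $k+i$ has $R\,4^{K-k-i+1}\le4^{-i}\omega/4$ bundles. The ratio $n_{k+i}/n_k$ is an integer, so $B_{k+i}(p)\le(n_{k+i}/n_k)B_k(p)$. As $k$ is leading, each bundle already built at level $k+i$ has weight at most $2^i$. The weight already used is therefore at most $\sum_{i\ge1}2^{-i}\omega/4=\omega/4$.

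Grouping the remaining links into bundles wastes less than one unit of weight per distinct rate. For large $|E|$ we can thus form the at most $\omega/4$ bundles required. Bundles at non-leading levels have size one. They and all other links receive the unused rates in any order.

*The gap.* It suffices to prove (2) for $a=1$. Let $x$ vanish on the training devices and put $\mathcal E=\sum_{uv\in E}(x_u-x_v)^2$. Consider a bundle with upper hub $h$ and lower hub $h'$. By Cauchy–Schwarz on each path, its share $\mathcal E'$ of $\mathcal E$ satisfies

$$
\mathcal E'\ge(x_h-x_{h'})^2\ge\tfrac12x_h^2-x_{h'}^2 .
$$

Each non-training hub has four bundles below it and at most one above it. Summing over bundles gives $\sum_{\text{hubs}}x_h^2\le\mathcal E$.

Next we bound $\sum_uD_ux_u^2=\sum_{uv\in E}(x_u^2+x_v^2)$. A node $u$ on a path of the bundle has $x_u^2\le2x_h^2+2B\mathcal E_{path}$, where $\mathcal E_{path}$ is that path's share of $\mathcal E$. The bundle therefore contributes at most $4B^2(x_h^2+\mathcal E')$. A pendant link $hv$ at a root contributes at most $3x_h^2+2(x_h-x_v)^2$. A link at the further training device contributes exactly its share of $\mathcal E$. Hence

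$$
\sum_uD_ux_u^2\le19\bar B^2\sum_{\text{hubs}}x_h^2+4\bar B^2\mathcal E\le23\bar B^2\mathcal E\le\mathcal E/\lambda .\tag{12}
$$

*The travel time.* Fix a tree, and put $t_h=0$ at its training hubs. Consider a bundle with lower hub $h'$. Its *crossing time* is the least $s$ such that the links of one of its paths are active, in upward order, at strictly increasing steps in $(t_{h'},t_{h'}+s]$. For a non-training hub $h$, let $t_h$ be the minimum, over its four lower bundles, of $t_{h'}$ plus the crossing time. By induction on the depth, no chain of messages from a training device reaches the root before $t_{root}$.

Put $\eta=24^{-8}$ and $\gamma=\eta/60$. Call a bundle *lucky* if its level $k$ is leading and its crossing time is at most $\gamma n_k$. The time $t_{h'}$ depends only on links below $h'$. Conditional on all contacts of those links, a bundle of rate $p$ and size $B=B_k(p)$ is lucky with probability at most

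$$
B\binom{\lfloor\gamma n_k\rfloor}{B}p^B\le B\Big(\frac{3\gamma pn_k}B\Big)^B\le B(30\gamma)^B\le(60\gamma)^B\le\eta .
$$

Consequently, any $i$ specified bundles on one branch are all lucky with probability at most $\eta^i$. The probability that, for some $j$, some branch has more than $j/8$ lucky bundles among its top $j$ is at most

$$
\sum_{j\ge1}4^j2^j\eta^{j/8}=\tfrac12 .
$$

Suppose that this event does not occur. The numbers $n_k$ do not increase as we move away from the root. Summation by parts then shows that, on every branch, the sum of $n_k$ over lucky bundles is at most $\Sigma/8$. By (11), the crossing times on every branch add up to more than $\gamma\Sigma/8$. Thus

$$
\mathbb P(t_{root}>\gamma\Sigma/8)\ge\tfrac12 .\tag{13}
$$

*The error.* Let $b^\pm$ equal $\pm1$ on all training devices and zero elsewhere. The target at a root is $\pm\mathbb Ea^\zeta$, where $\zeta$ is the number of moves a simple random walk needs to reach a training device.

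Restrict $D^{-1/2}AD^{-1/2}$ to the non-training nodes of the tree. This matrix is symmetric and entrywise nonnegative, so (12) bounds its norm by $1-\lambda$. These nodes have total degree at most $4^{J+1}\bar B^2$, and the root has degree at least $\bar B^2$. Cauchy–Schwarz gives $\mathbb P(\zeta>s)\le2^{J+1}(1-\lambda)^s$. This is at most $1/2$ for $s=\lfloor3J/\lambda\rfloor$, so $\mathbb Ea^\zeta\ge\frac12a^{3J/\lambda}$.

Take $c=\gamma/16$, so that $t\le\gamma\Sigma/8$. Run the protocol on $b^+$ and $b^-$ with the same randomness. On the event in (13), the root gives the same output in both runs. Its squared error, averaged over the two signs, is then at least $\frac14a^{6J/\lambda}$.

For large $|E|$ we have $R\ge\lambda|E|4^{-K}/32$. The roots therefore hold at least a fraction $R\bar B^2/(2|E|)\ge4^{-K}/6400$ of the total degree. For one of the signs,

$$
\operatorname{err}(t)^2\ge\frac{4^{-K}}{6400}\cdot\frac12\cdot\frac{a^{6J/\lambda}}4\ge4^{-K-8}a^{6J/\lambda}.\qquad∎
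$$

**Corollary 2.** *Fix any empirical distribution of rates and $\lambda\le1/100$. In the worst case over problems with gap $\lambda$, error below $2^{-K-8}$ requires $\Omega(T_K)$ steps. In the subclass with $a=1-\lambda$, error below $2^{-K-13}$ requires $\Omega\big(m_K+T_K/\log(K+1)\big)$ steps.*

*Proof.* For the first claim, take $a=1$ and $J=K$.

For $a=1-\lambda$ we have $a^{3J/\lambda}\ge2^{-5J}$, and $J=1$ gives the bound $\Omega(m_K)$. Since $\sum_{i\le K}1/i\le1+\ln K$, some $k\le K$ satisfies $(K-k+1)m_k\ge T_K/(1+\ln K)$. Apply Theorem 2 with $J=\lceil(K-k+1)/6\rceil$ and with $k+J-1$ in place of $K$. Up to time $cJm_k\ge cT_K/(6+6\ln K)$, the error is at least $2^{-k-6J-7}\ge2^{-K-13}$. ∎

Thus the tuned timetable is optimal up to universal constant factors in time and error. For personalized PageRank with $\lambda=1-a$, it is optimal up to a further factor $O(\log(K+1))$, which disappears when the $m_k$ grow geometrically.

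## 4. Practical Exploration

We compare $T_K$ with the three earlier bounds in (10) on some distributions of rates. The comparisons are analytical.

*Equal rates.* If all rates equal $p$ and $\lambda=1-a$, then $T_K=O(K/(p\sqrt{1-a}))$. This matches known accelerated methods. It improves on the order $K/(p(1-a))$ that p2pGNN needs in the example of Subsection 2.1.

*A few nearly silent links.* Now make a fraction less than $\lambda4^{-K}$ of the links arbitrarily slow. For $m>1/(\sqrt\lambda\,p)$ we still have $G(m)<4^{-K}$, so the same bound on $T_K$ holds. All three terms on the right of (10) become arbitrarily large.

*Power laws.* Let the rates be $p_i=\sigma(i/|E|)^{1/\alpha}$ for $i=1,\dots,|E|$, with $0<\sigma\le1$ and $0<\alpha<2$. Then

$$
G(m)\le\frac1\lambda\int_0^\infty\frac{\alpha s^{\alpha-1}}{(1+\sigma ms)^2}\,ds=\frac{C_\alpha}{\lambda(\sigma m)^\alpha},
\qquad\text{so}\qquad
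T_K=O_\alpha\Big(\frac1\sigma\Big(\frac{4^K}\lambda\Big)^{1/\alpha}\Big).
$$

The first two terms in (10) diverge as the network grows. The third also diverges for $\alpha\le1$. For $1<\alpha<2$ it has the larger order $4^K/(\sigma\lambda)$.

The case $\alpha=1$ corresponds to the uniform rates simulated in [1]. There, $O(1/(\sigma\lambda\varepsilon^2))$ steps give error $\varepsilon$ on networks of any size.

## 5. Conclusions and Future Work

We determined the worst-case time of peer-to-peer graph diffusion for every distribution of communication rates. The $k$-th bit of accuracy costs order $m_k$ steps, and unlimited messages cannot reduce the total by more than a constant factor. One score vector per contact suffices, and devices that know nothing about the rates or the gap lose only a squared double logarithm of the accuracy.

Our optimality statement concerns the worst graph and placement of rates, so particular networks may allow faster protocols. We have not optimized the constants. It remains open whether $T_K$ can be attained without a common step count, and what replaces it when contacts are correlated over time.
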